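\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate,xspace}

\newcommand{\cps}{\textbf{CPC(ID)}\xspace}
\newcommand{\lps}{\textbf{LPC(ID)}\xspace}
\newcommand{\LK}{\textbf{LK}\xspace}
\newcommand{\EF}{\textbf{EF}\xspace}
\newcommand{\PP}{\bar P}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\triangleright}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sN}{\mathsf{N}}

\begin{document}
\title{\cps: A Sequent Calculus for All of PC(ID), Complete without Cut and Equivalent to Extended Frege with Cut and Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
PC(ID) extends propositional logic with non-monotone inductive definitions under the well-founded semantics. The calculus \lps of Hou, Wittocx and Denecker is complete for sequents in which the definitions to be derived are total. We give a calculus \cps with one left and one right rule for definitions, whose proofs can be checked in polynomial time. It is sound, and every valid sequent of size $s$ has a cut-free proof of size $2^{O(s)}$ without new atoms, whether or not its definitions are total. With cut and extension atoms, \cps is polynomially equivalent to extended Frege, under an explicit translation of definitions into circuits. It then simulates \lps, provided that totality assumptions come with extended Frege proofs, and it has polynomial-size proofs of all valid sequents of bounded treewidth. In contrast, \lps needs exponentially many inferences on a family of bounded treewidth in which each sequent has a single positive definition.
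\end{abstract}

\section{Introduction}

This paper concerns the completeness and the efficiency of deduction in PC(ID), the propositional part of the logic FO(ID) \cite{DT08}. We first recall what makes deduction in this logic difficult.

In FO(ID), a set of rules is itself a formula, called a definition. It states that the defined symbols have the values that the well-founded construction produces from the remaining symbols. Since rule bodies may contain negation, the construction can leave atoms undecided, and the definition is then false. A definition for which this never happens is called total. Definitions can be negated and combined like other formulas, so a calculus must be able to derive them as well as to use them.

Hou, Wittocx and Denecker \cite{HWD} introduced the sequent calculus \lps. Their main theorem says that a valid sequent $\Gamma\to\Delta$ is provable if all definitions occurring negatively in $\Gamma$ or positively in $\Delta$ are total. The proof uses cut, and one rule of the calculus has totality as a semantic side condition.

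Two recent papers treat the first-order case. The calculus of Van den Eede and Denecker \cite{VD26} is complete on a propositional fragment for the stable semantics. Being sound for that semantics, it cannot refute $\{P\leftarrow\neg Q,\ Q\leftarrow\neg P\}$, which has no model in PC(ID). Cut elimination holds there for a fragment with positive definitions and fails in general. The infinitary calculus of Van den Eede \cite{V26} is complete for the well-founded semantics, for sequents with a single definition, placed in the antecedent. Cut is eliminated there for positive definitions and restricted for stratified ones.

Our aim is one finitary calculus for the whole of PC(ID) that needs no cut and also admits short proofs. Completeness alone could be obtained from truth tables, so the quantitative part matters. We contribute the following.
\begin{enumerate}
\item We define \cps, whose proofs are checkable in polynomial time, and prove it sound and cut-free complete for \emph{all} sequents. A valid sequent of size $s$ has a cut-free proof of size $2^{O(s)}$ with a subformula property, up to replacing atoms by constants (Theorems~\ref{th:sound} and~\ref{th:complete}).
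\item With cut and extension atoms, proofs of a sequent and extended Frege proofs of its circuit translation can be converted into each other in polynomial time (Theorem~\ref{th:ef}).
\item With cut and extension atoms, \cps polynomially simulates every \lps-proof whose totality assumptions have been proved in extended Frege (Theorem~\ref{th:sim}). It also proves every valid sequent of size $s$ and treewidth $k$ in size $2^{O(k^3)}s^{O(1)}$ (Theorem~\ref{th:tw}).
\item There are sequents of size $O(d)$ and bounded treewidth that have cut-free \cps-proofs of size $O(d)$ and need $2^d$ inferences in \lps (Theorem~\ref{th:lower}).
\end{enumerate}

One application proposed in \cite{HWD} is the independent checking of unsatisfiability claims made by solvers. This requires proofs that are easy to check and not needlessly long, and the results above address both requirements.

Section~\ref{sec:prel} recalls PC(ID) and \lps. Section~\ref{sec:calc} defines the new calculus. Section~\ref{sec:main} proves soundness, completeness and the equivalence with extended Frege. Section~\ref{sec:compl} contains the further bounds on proof size, and Section~\ref{sec:concl} discusses related work and open questions.

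\section{Preliminaries}\label{sec:prel}

\subsection{Syntax}

\emph{PC-formulas} are built from atoms and the constants $\top,\bot$ by $\neg,\land,\lor$. The connectives $\supset$ and $\equiv$ are abbreviations. A \emph{definition} is a set of rules
\[D=\{P_1\leftarrow\varphi_1,\ \dots,\ P_n\leftarrow\varphi_n\}\qquad(n\ge1)\]
with distinct atoms as heads and PC-formulas as bodies. As in \cite{HWD}, rules with the same head are merged by disjunction. The $P_i$ are the \emph{defined} atoms of $D$, and all other atoms are \emph{open}. An occurrence is \emph{positive} if it lies under an even number of negations and \emph{negative} otherwise. $D$ is \emph{positive} if no defined atom occurs negatively in a body.

Atoms, constants and definitions are \emph{prime} formulas, and \emph{PC(ID)-formulas} are built from them by $\neg,\land,\lor$. The proper subformulas of a definition are its heads and the subformulas of its bodies. A subformula is \emph{outer} if it is reached without entering a definition. A \emph{sequent} $\Gamma\to\Delta$ is a pair of finite sets of PC(ID)-formulas. It is a \emph{PC-sequent} if it contains no definition. \emph{Size} means the number of symbol occurrences, with an atom counted as one symbol.

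The following notation is relative to a definition $D$. Let $\alpha,\beta$ be $n$-tuples of PC-formulas. We obtain $\psi[\alpha,\beta]$ from a PC-formula $\psi$ by simultaneously replacing the positive occurrences of each $P_i$ by $\alpha_i$ and the negative ones by $\beta_i$. Thus $(\neg\psi)[\alpha,\beta]$ is $\neg(\psi[\beta,\alpha])$. We put
\[\Phi(\alpha,\beta)=(\varphi_1[\alpha,\beta],\dots,\varphi_n[\alpha,\beta]),\qquad \PP=(P_1,\dots,P_n),\]
and write $\zero$ and $\one$ for the constant tuples of $\bot$ and of $\top$. As formulas, $\alpha\le\beta$ and $\alpha=\beta$ stand for $\bigwedge_i(\alpha_i\supset\beta_i)$ and $\bigwedge_i(\alpha_i\equiv\beta_i)$.

\subsection{Semantics}

Interpretations are two-valued, and we identify the truth values with $\bot<\top$. Fix the values of the open atoms of $D$. Then $\Phi$ acts on pairs of tuples of truth values, monotonically in the first argument and antitonically in the second.

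Let $\sigma(x)$ be the least fixpoint of $\Phi(\cdot,x)$. The map $\sigma$ is antitone: $x\le x'$ gives $\Phi(\sigma(x),x')\le\sigma(x)$, and so $\sigma(x')\le\sigma(x)$. Let $\ell$ be the least fixpoint of $\sigma\circ\sigma$, and let $u=\sigma(\ell)$. The \emph{well-founded model} makes $P_i$ true if $\ell_i=\top$, false if $u_i=\bot$, and undecided otherwise. This is the alternating fixpoint construction \cite{VG93,DMT00}. It gives the same model as the well-founded inductions used in \cite{HWD}; see \cite{DV07}.

An interpretation $I$ satisfies $D$ if $\ell=\PP=u$ holds in $I$. The definition is \emph{total} if $\ell=u$ for all values of the open atoms. Positive definitions are total. A sequent $\Gamma\to\Delta$ is \emph{true} in $I$ if some member of $\Gamma$ is false or some member of $\Delta$ is true. It is \emph{valid} if it is true in every $I$.

We shall use three laws.
\begin{enumerate}[(L1)]
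\item If $x\le x'$ and $y'\le y$, then $\Phi(x,y)\le\Phi(x',y')$.
\item $\Phi(\sigma(x),x)=\sigma(x)$; and if $\Phi(y,x)\le y$, then $\sigma(x)\le y$.
\item $\Phi(\ell,u)=\ell$; and if $\Phi(x,\sigma(x))\le x$, then $\ell\le x$.
\end{enumerate}
For (L3), note that $\ell=\sigma(u)$, and that $\Phi(x,\sigma(x))\le x$ gives $\sigma(\sigma(x))\le x$. So $\ell$ is also the least fixpoint of the monotone map $x\mapsto\Phi(x,\sigma(x))$. Hence $\sigma(x)=\sigma^n(x)$ and $\ell=\ell^n$, where the \emph{stages} are given by
\begin{equation}\label{eq:stages}
\sigma^0(x)=\ell^0=\zero,\quad \sigma^{t+1}(x)=\Phi(\sigma^t(x),x),\quad \ell^{t+1}=\Phi(\ell^t,\sigma(\ell^t)).
\end{equation}

The next fact is well known. We derive it from the laws because the derivation will later be formalized.

\begin{lemma}\label{lem:lu}
We have $\ell\le u$. Hence $I$ satisfies $D$ if and only if $u\le\PP\le\ell$ in $I$.
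\end{lemma}
\begin{proof}
Let $w=\sigma(u)$. By (L3) and (L2), $w\le\ell$, so $u\le\sigma(w)$. Then $\Phi(w,\sigma(w))\le\Phi(w,u)=w$, so $\ell\le w$. Thus $\sigma(u)=\ell$ and $\Phi(u,\sigma(u))=\Phi(u,\ell)=u$. Now (L3) gives $\ell\le u$. \qed
\end{proof}

\subsection{Where \lps falls short}\label{sec:old}

By \LK we mean the propositional sequent calculus with the axioms
\[A,\Gamma\to\Delta,A\qquad\quad \bot,\Gamma\to\Delta\qquad\quad \Gamma\to\Delta,\top,\]
weakening, cut, and the usual invertible left and right \emph{logical rules} for $\neg,\land,\lor$.

An \lps-proof is a tree built from \LK and four further rules. Let $V$ be a non-empty set of defined atoms of $D$. Let $V^\tr$, $V^\diamond$ and $\PP'$ be copies of $V$, $V$ and $\PP$ made of \emph{new} atoms, which do not occur in the conclusion. Write $\PP[V/\gamma]$ for $\PP$ with the components in $V$ replaced by those of $\gamma$. Let $D'$ be $D$ with $\PP$ renamed to $\PP'$, and let $D^\diamond$ be the positive definition
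\[\{P_j^\tr\leftarrow\varphi_j[\PP[V/V^\tr],\PP[V/V^\diamond]]\mid P_j\in V\}.\]
The rules are
\[
\text{(R)}\ \frac{\Gamma\to\Delta,\varphi_i}{D,\Gamma\to\Delta,P_i}
\qquad\quad
\text{(I)}\ \frac{D',\Gamma\to\Delta,P'_j\equiv P_j\quad(\text{all }j)}{\Gamma\to\Delta,D}\quad(D\text{ total})
\]
\[
\text{(U)}\ \frac{\neg V^\tr,\Gamma\to\Delta,\neg(\varphi_j[\PP[V/V^\tr],\PP])\quad(\text{all }P_j\in V)}{P_i,D,\Gamma\to\Delta}\quad(P_i\in V)
\]
\[
\text{(N)}\ \frac{V^\diamond,D^\diamond,\Gamma\to\Delta,\bigwedge\neg V^\tr\qquad \neg V^\diamond,D^\diamond,\Gamma\to\Delta,\bigwedge V^\tr}{D,\Gamma\to\Delta}.
\]
All four preserve validity \cite[Sect.~4.1]{HWD}. Write the premises of an instance as $\Pi_k,\Gamma\to\Delta,\Sigma_k$ and its conclusion as $\Pi,\Gamma\to\Delta,\Sigma$. Then:
\begin{quote}
$(*)$\quad If $I$ falsifies $\Pi\to\Sigma$, then some interpretation that differs from $I$ only on the new atoms falsifies some $\Pi_k\to\Sigma_k$.
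\end{quote}
To see this, apply preservation of validity with $\Delta$ empty and with $\Gamma$ the set of literals over the atoms of $D$ that are true in $I$.

\begin{example}\label{ex:incomplete}
Let $D=\{P\leftarrow O\land\neg P\}$. The sequent $\to O,P,D$ is valid but has no \lps-proof. Indeed, read every non-total definition as $\bot$. The rules still preserve validity: trivially if their definition is non-total, and by $(*)$ otherwise. But under this reading the sequent is not valid.
\end{example}

\begin{example}\label{ex:conp}
Let $A$ be a PC-formula without $P$, and let $D=\{P\leftarrow\neg P\land\neg A\}$. As observed in \cite{HWD}, $D$ is total exactly if $A$ is valid. In a constant number of steps, (R) gives $D\to A,P$ and (U) gives $P,D\to A$, whence $D\to A$. Likewise $D'\to A$. Weakening and (I) give $\to A,D$, and a cut gives $\to A$. This tree has linear size, and it is an \lps-proof if and only if $A$ is valid. So checking \lps-proofs is coNP-hard. Moreover, no sound system with polynomial-time checking simulates \lps with polynomial overhead, unless $\mathrm{NP}=\mathrm{coNP}$.
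\end{example}

\section{\cps: A proof system for PC(ID)}\label{sec:calc}

The calculus \cps consists of \LK and two definition rules. The premises of each rule verify a certificate for bounds on $\ell$ and $u$. A least fixpoint is bounded from below by a sequence of approximations, and from above by a closed tuple, as in Park induction \cite{Park}. Combining the two for nested fixpoints is the idea of progress measures \cite{Jur,HSC}. Our certificates are a two-level instance of that idea, with formulas as entries.

The \emph{parameters} of the rules are $n$-tuples of PC-formulas. Given $\Gamma$ and $\Delta$, we write $\langle\gamma\le\delta\rangle$ for the $n$ premises $\gamma_i,\Gamma\to\Delta,\delta_i$.

\subsubsection{Right definition rule.}
Let $m\ge0$, and let $\alpha^0,\dots,\alpha^m,\beta^0,\dots,\beta^m$ be parameters with $\alpha^0=\zero$. The rule is
\[
\frac{\begin{array}{c}
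\langle\Phi(\beta^t,\alpha^t)\le\beta^t\rangle\ \ (t\le m)\qquad
\langle\alpha^{t+1}\le\Phi(\alpha^t,\beta^t)\rangle\ \ (t<m)\\[2pt]
\langle\beta^m\le\PP\rangle\qquad\langle\PP\le\alpha^m\rangle
\end{array}}{\Gamma\to\Delta,D}.
\]
Informally, $\alpha^t$ marks the atoms derived at step $t$, and the complement of $\beta^t$ is an unfounded set at that step.

\begin{example}
For the definition of Example~\ref{ex:incomplete}, take $m=0$ and $\alpha^0=\beta^0=\bot$:
\[\frac{O\land\neg\bot\to O,P,\bot\qquad \bot\to O,P\qquad P\to O,P,\bot}{\to O,P,D}.\]
The first premise follows from an axiom by one logical rule, and the others are axioms.
\end{example}

\subsubsection{Left definition rule.}
Let $m\ge0$, and let $\alpha,\beta^0,\dots,\beta^m$ be parameters with $\beta^0=\zero$. Let $(A,B)$ be one of the $2n$ pairs $(\beta^m_i,P_i)$ and $(P_i,\alpha_i)$. The rule is
\[
\frac{\begin{array}{c}
\langle\beta^{t+1}\le\Phi(\beta^t,\alpha)\rangle\ \ (t<m)\qquad
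\langle\Phi(\alpha,\beta^m)\le\alpha\rangle\\[2pt]
\Gamma\to\Delta,A\qquad B,\Gamma\to\Delta
\end{array}}{D,\Gamma\to\Delta}.
\]
Informally, no atom outside $\alpha$ can ever become true, and no atom in $\beta^m$ can ever become false.

\begin{example}
Let $D=\{P\leftarrow\neg Q,\ Q\leftarrow\neg P\}$, $\Delta=\emptyset$, $m=1$, $\alpha=\zero$ and $\beta^1=\one$. The premises in the first row are $\top,\Gamma\to\neg\bot$ and $\neg\top,\Gamma\to\bot$, and each follows from an axiom in one step. With $\Gamma=\{P\}$ and $(A,B)=(P,\bot)$ we obtain $D,P\to{}$. With $\Gamma=\{D\}$ and $(A,B)=(\top,P)$ we then obtain $D\to{}$, without cut.
\end{example}

\subsubsection{Proofs.}
An \emph{extension list} for a sequent $S$ is a list $Z_1\equiv\psi_1,\dots,Z_r\equiv\psi_r$ of PC-formulas, where the \emph{extension atoms} $Z_j$ are distinct and $Z_j$ occurs neither in $S$ nor in $\psi_1,\dots,\psi_j$.

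\begin{definition}
A \cps-proof of $S$ consists of an extension list for $S$ and a finite sequence of sequents ending in $S$. Each sequent is an axiom of \LK, or one of the sequents $\to Z_j\equiv\psi_j$, or follows from earlier ones by a rule. Each step is annotated with its rule, premises and parameters. The proof is \emph{analytic} if its list is empty, it has no cut, and all its parameters are tuples of constants.
\end{definition}

All conditions are syntactic, so proofs can be checked in polynomial time. The proofs that contain only PC-sequents form the sequent version of the \emph{extended Frege} system \EF \cite{CR}.

Inspection of the rules gives a subformula property. Consider an analytic proof of $S$ without unused lines. Every formula in it is a constant, a subformula of $S$, or a formula $\psi[a,b]$, where $\psi$ is a subformula of a rule body in $S$ and $a,b$ are tuples of constants. In particular, the proof contains only atoms and definitions of $S$.

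\section{Main results}\label{sec:main}

\subsection{Soundness}

\begin{lemma}\label{lem:cert}
Fix the values of the open atoms of $D$, and consider tuples of truth values.
\begin{enumerate}[(a)]
\item Suppose that $a^0=\zero$, that $\Phi(b^t,a^t)\le b^t$ for $t\le m$, and that $a^{t+1}\le\Phi(a^t,b^t)$ for $t<m$. Then $a^m\le\ell$ and $u\le b^m$.
\item Suppose that $b^0=\zero$, that $b^{t+1}\le\Phi(b^t,a)$ for $t<m$, and that $\Phi(a,b^m)\le a$. Then $\ell\le a$ and $b^m\le u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $a^0\le\ell$. If $a^t\le\ell$, then $u=\sigma(\ell)\le\sigma(a^t)\le b^t$ by (L2). For $t<m$ it follows that $a^{t+1}\le\Phi(a^t,b^t)\le\Phi(\ell,u)=\ell$.

(b) We have $b^0\le\sigma(a)$. If $b^t\le\sigma(a)$, then $b^{t+1}\le\Phi(\sigma(a),a)=\sigma(a)$. So $b^m\le\sigma(a)$, and $\Phi(a,\sigma(a))\le\Phi(a,b^m)\le a$. By (L3), $\ell\le a$. Hence $b^m\le\sigma(a)\le\sigma(\ell)=u$. \qed
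\end{proof}

\begin{lemma}[Soundness of the definition rules]\label{lem:local}
If all premises of a definition rule of \cps are true in $I$, then so is its conclusion.
\end{lemma}
\begin{proof}
We may assume that $I$ falsifies $\Gamma\to\Delta$. Then $\gamma\le\delta$ holds in $I$ for each group $\langle\gamma\le\delta\rangle$ of premises.

For the right rule, Lemma~\ref{lem:cert}(a) gives $u\le\beta^m\le\PP\le\alpha^m\le\ell$. So $D$ is true by Lemma~\ref{lem:lu}.

For the left rule, $A$ is true and $B$ is false. If $D$ were true, Lemma~\ref{lem:cert}(b) would give $\beta^m\le u\le\PP\le\ell\le\alpha$, and hence $A\supset B$. So $D$ is false. \qed
\end{proof}

\begin{theorem}[Soundness]\label{th:sound}
Every sequent with a \cps-proof is valid.
\end{theorem}
\begin{proof}
Given $I$, reassign $Z_1,\dots,Z_r$ in turn so that the extension list becomes true. This does not affect the last sequent. By Lemma~\ref{lem:local} and the soundness of \LK, every line is true in the resulting interpretation. \qed
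\end{proof}

\subsection{Completeness}

The bounds in Lemma~\ref{lem:cert} are attained by the stages.

\begin{lemma}\label{lem:canon}
Let $m=n$. The tuples $a^t=\ell^t$ and $b^t=\sigma(\ell^t)$ satisfy the hypotheses of Lemma~\ref{lem:cert}(a), with $(a^m,b^m)=(\ell,u)$. The tuples $a=\ell$ and $b^t=\sigma^t(\ell)$ satisfy those of Lemma~\ref{lem:cert}(b), with $(a,b^m)=(\ell,u)$.
\end{lemma}
\begin{proof}
The hypotheses hold with equality, by \eqref{eq:stages}, (L2) and (L3). \qed
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $\Pi\to\Sigma$ have size $r$. Then $\Pi,\Gamma\to\Delta,\Sigma$ can be derived by logical rules, in at most $2^{r+1}$ lines, from sequents $\Pi',\Gamma\to\Delta,\Sigma'$ such that
\begin{itemize}
\item $\Pi'$ and $\Sigma'$ consist of prime outer subformulas of $\Pi\to\Sigma$, and
\item $\Pi'\to\Sigma'$ is true in every interpretation in which $\Pi\to\Sigma$ is true.
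\end{itemize}
\end{lemma}
\begin{proof}
Apply logical rules backwards to $\Pi\to\Sigma$ for as long as possible. Each step removes a connective and has at most two premises, which are true wherever the conclusion is. Then add $\Gamma$ and $\Delta$ to every line. \qed
\end{proof}

Without cut, we cannot begin a proof by splitting on all atoms. Instead we choose one interpretation that is still a candidate counter-model, and apply a definition rule tailored to it. Every resulting branch then contains new information.

\begin{theorem}[Completeness]\label{th:complete}
Every valid sequent $S$ of size $s$ has an analytic \cps-proof of size $2^{O(s)}$.
\end{theorem}
\begin{proof}
Call a sequent \emph{basic} if it is valid and consists of constants, atoms of $S$ and definitions of $S$. There are at most $4^{s+2}$ basic sequents, each of size $O(s)$. By Lemma~\ref{lem:decomp}, $S$ is derivable from basic sequents in size $2^{O(s)}$. We show that every basic sequent that is not an axiom has an analytic derivation of size $2^{O(s)}$ from basic sequents with strictly more formulas. Listing these derivations by decreasing number of formulas then proves the theorem.

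Let $\Gamma\to\Delta$ be basic and not an axiom. Then there is an interpretation $I$ that makes the atoms and constants in $\Gamma$ true and those in $\Delta$ false. By validity, one of two cases holds.
\begin{itemize}
\item Some definition $D\in\Delta$ is true in $I$. Apply the right rule to $D$. As parameters take the constants that are the values in $I$ of the first family of Lemma~\ref{lem:canon}.
\item Some definition $D\in\Gamma$ is false in $I$. Apply the left rule to $D$, with the values in $I$ of the second family. By Lemma~\ref{lem:lu}, $\beta^n\le\PP\le\alpha$ fails in $I$. So we can choose $(A,B)$ with $A$ true and $B$ false in $I$.
\end{itemize}
In both cases we use all of $\Gamma$ and $\Delta$ as the context, so the conclusion is $\Gamma\to\Delta$. Each of the $O(s^2)$ premises has the form $\Pi,\Gamma\to\Delta,\Sigma$, where $\Pi\to\Sigma$ is a PC-sequent of size $O(s)$ that is true in $I$.

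Apply Lemma~\ref{lem:decomp} to each premise. Every resulting sequent $\Pi',\Gamma\to\Delta,\Sigma'$ contains $\Gamma\to\Delta$, so it is valid and hence basic. The sequent $\Pi'\to\Sigma'$ consists of atoms and constants and is true in $I$. By the choice of $I$, we cannot have both $\Pi'\subseteq\Gamma$ and $\Sigma'\subseteq\Delta$. So the resulting sequent has strictly more formulas than $\Gamma\to\Delta$. \qed
\end{proof}

\subsection{Equivalence with extended Frege}

We now let new atoms name the stages. For a definition $D$, a tuple $\alpha$ of PC-formulas and $1\le t\le n$, the expressions $\sigma^t(\alpha)$ and $\ell^t$ will denote tuples of new atoms. Their \emph{defining equivalences} are the components of \eqref{eq:stages}. As before, $\sigma^0(\alpha)=\ell^0=\zero$, and $\sigma(\alpha)$, $\ell$, $u$ stand for $\sigma^n(\alpha)$, $\ell^n$, $\sigma(\ell)$.

Let $\Theta_D$ be the set of defining equivalences of all $\ell^t$ and $\sigma^r(\ell^t)$ with $r,t\le n$. It describes a circuit that computes $\ell$ and $u$ from the open atoms of $D$. Put
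\[D^\circ=(u\le\PP)\land(\PP\le\ell).\]
For a formula $A$, let $A^\circ$ be the result of replacing each definition $D$ by $D^\circ$, and likewise for sets and sequents. For $S=(\Gamma\to\Delta)$, let $\Theta_S$ be the union of the $\Theta_D$ for $D$ in $S$. The \emph{circuit translation} of $S$ is the PC-sequent
\[S^*=(\Theta_S,\Gamma^\circ\to\Delta^\circ).\]
Its size is at most cubic in that of $S$. By Lemma~\ref{lem:lu}, it is valid exactly if $S$ is. Similarly, $D$ is total exactly if $\Theta_D\to u\le\ell$ is valid.

By a \emph{short proof} we mean an \LK-derivation, constructible in polynomial time, that may use as axioms the defining equivalences of stage atoms and of further extension atoms. We need one known result: the pigeonhole formulas
\[\bigwedge_{t=0}^{n}\bigvee_{i=1}^n q_{t,i}\ \supset\ \bigvee_{i=1}^n\ \bigvee_{t<t'}(q_{t,i}\land q_{t',i})\]
have \EF-proofs constructible in time polynomial in $n$ \cite{CR}.

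\begin{lemma}\label{lem:short}
For arbitrary tuples of PC-formulas, the following have short proofs: the laws (L1)--(L3), the antitonicity of $\sigma$, and the inequalities $\sigma^t(\alpha)\le\sigma^{t+1}(\alpha)$ and $\ell^t\le\ell^{t+1}$. So do $\ell\le u$, the two implications of Lemma~\ref{lem:cert}, and the inequalities asserted in Lemma~\ref{lem:canon}.
\end{lemma}
\begin{proof}
Assume $\alpha\le\alpha'$ and $\beta'\le\beta$. For each proper subformula $\psi$ of $D$, in order of size, derive
\[\psi[\alpha,\beta]\supset\psi[\alpha',\beta']\quad\text{and}\quad\psi[\beta',\alpha']\supset\psi[\beta,\alpha].\]
For atoms and constants these are trivial or are conjuncts of the assumptions. Each connective costs a bounded number of steps. This gives (L1).

Next let $\Psi$ be a map on tuples whose monotonicity has short proofs. Suppose that $z^0=\zero$ and that the equivalences $z^{t+1}=\Psi(z^t)$ are available for $t<n$. Let $z^{n+1}$ stand for $\Psi(z^n)$. Using monotonicity once for each $t$, we derive
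\[z^t\le z^{t+1}\quad\text{and}\quad(\Psi(\beta)\le\beta)\supset(z^t\le\beta)\qquad(t\le n),\]
and also $(z^{t+1}\le z^t)\supset(z^{t+2}\le z^{t+1})$ for $t<n$.

Put $q_{t,i}=z_i^{t+1}\land\neg z_i^t$ for $0\le t\le n$. By the last implications, $\neg(z^{n+1}\le z^n)$ yields $\bigvee_iq_{t,i}$ for every $t$. As the $z^t$ increase, $\neg(q_{t,i}\land q_{t',i})$ is derivable for $t<t'$. The pigeonhole formula therefore gives $z^{n+1}\le z^n$, and so $\Psi(z^n)=z^n$.

Taking $\Psi=\Phi(\cdot,\alpha)$ proves (L2). Antitonicity of $\sigma$ follows from one instance of (L1) and two of (L2), as in Section~\ref{sec:prel}. Hence the monotonicity of $\Psi(\alpha)=\Phi(\alpha,\sigma(\alpha))$ has short proofs, and this choice of $\Psi$ proves (L3).

Finally, the proofs of Lemmas~\ref{lem:lu}, \ref{lem:cert} and~\ref{lem:canon} consist of $O(m+n)$ uses of these facts, of defining equivalences, and of the transitivity of $\le$. \qed
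\end{proof}

\begin{lemma}\label{lem:back}
Suppose we are given an \LK-derivation of $S^\circ$ from an extension list for $S$ that contains $\Theta_S$. Then a \cps-proof of $S$ can be computed in polynomial time. It contains only definitions of $S$, and all its cut formulas are PC-formulas if those of the given derivation are.
\end{lemma}
\begin{proof}
Let $D$ occur in $S$. Apply the right rule with $\Gamma=\{D^\circ\}$, $\Delta=\emptyset$, $m=n$, $\alpha^t=\ell^t$ and $\beta^t=\sigma(\ell^t)$. The premises in the first row have short proofs by Lemma~\ref{lem:short}. Those in the second row follow from the conjuncts of $D^\circ$. This derives $D^\circ\to D$.

Now apply the left rule with $m=n$, $\alpha=\ell$, $\beta^t=\sigma^t(\ell)$, $\Gamma=\{A\}$ and $\Delta=\{B\}$, for each of the $2n$ pairs $(A,B)$. The premises in the first row have short proofs, and the other two are axioms. We obtain $D,u_i\to P_i$ and $D,P_i\to\ell_i$ for all $i$. Logical rules then give $D\to D^\circ$.

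By induction, weakening and logical rules give $A\to A^\circ$ and $A^\circ\to A$ for every outer subformula $A$ of $S$. Cuts on the formulas $A^\circ$ now turn $S^\circ$ into $S$. \qed
\end{proof}

\begin{theorem}[Polynomial equivalence]\label{th:ef}
For arbitrary sequents $S$, a \cps-proof of $S$ can be transformed in polynomial time into an \EF-proof of $S^*$, and conversely.
\end{theorem}
\begin{proof}
Take a \cps-proof of $S$, and choose all stage atoms outside it. Append $\Theta_D$ to its extension list for every $D$ in the proof, and apply $\circ$ to every line. Axioms and \LK-inferences are preserved.

Consider a definition inference. From the translation of each group $\langle\gamma\le\delta\rangle$ of premises, logical rules derive $\Gamma^\circ\to\Delta^\circ,\gamma\le\delta$. By Lemma~\ref{lem:short}, there is a short proof that these inequalities imply $D^\circ$ in the case of the right rule, and $D^\circ\supset(A\supset B)$ in the case of the left rule. The chains of inequalities are those in the proof of Lemma~\ref{lem:local}. The translated conclusion follows by logical rules and cuts.

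We have thus derived $S^\circ$. Remove $\Theta_S$ from the list and add it to every antecedent. The axioms that came from $\Theta_S$ become axioms of \LK, and the other extension axioms only need weakening. The result is an \EF-proof of $S^*$.

Conversely, take an \EF-proof of $S^*$. All atoms of $S$ and of $\Theta_S$ occur in $S^*$. So $\Theta_S$, in the order of \eqref{eq:stages} and followed by the list of the given proof, is an extension list for $S$. Cut the members of $\Theta_S$ from $S^*$ to obtain $S^\circ$, and apply Lemma~\ref{lem:back}. \qed
\end{proof}

Composing the two transformations gives a normal form.

\begin{corollary}
At the price of further extension atoms, every \cps-proof of $S$ can be transformed in polynomial time into one that contains only definitions of $S$ and cuts only on PC-formulas.
\end{corollary}

\section{Complexity results}\label{sec:compl}

\subsection{Simulation of \lps}

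By Example~\ref{ex:conp}, a polynomial simulation of \lps needs evidence for the side condition of (I), unless $\mathrm{NP}=\mathrm{coNP}$. Nothing else is needed.

\begin{theorem}\label{th:sim}
Suppose we are given an \lps-proof of $S$, and an \EF-proof of $\Theta_D\to u\le\ell$ for each $D$ that it introduces by (I). Then a \cps-proof of $S$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
The given proof is a tree. We may therefore rename the new atoms of each premise so that they occur only in the subtree rooted at that premise. The totality proofs are renamed accordingly. Going upwards from the root, we turn the new atoms into extension atoms.
\begin{itemize}
\item In a premise of (U), put $V^\tr=\zero$.
\item In a premise of (I), put $\PP'=\ell$, where $\ell$ belongs to $D$.
\item In the two premises of (N), put $V^\diamond=\one$ and $V^\diamond=\zero$ respectively. Then put $V^\tr=\ell^\diamond$, where $\ell^\diamond$ is the tuple $\ell$ of the definition $D^\diamond$ in that premise.
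\end{itemize}
The stage atoms of a definition depend only on its open atoms. So each new atom depends only on atoms of the conclusion and, in (N), on $V^\diamond$. The equivalences can therefore be ordered into an extension list for $S$.

All members of the sets $\Pi_k^\circ$ now have short proofs. This is clear for the literals. For the positive definition $D^\diamond$, the map $\Phi$ ignores its second argument, so (L3) and (L2) give $u\le\ell$ and hence $(D^\diamond)^\circ$. The stage atoms of $D'$ are provably equivalent to those of $D$, stage by stage, so the totality proof gives $(D')^\circ$.

To derive $S^\circ$ along the tree, it remains to give for each inference a short proof of $\Pi^\circ\to\Sigma^\circ$ from the formulas in the sets $\Sigma_k$. For (I), these formulas give $\PP=\ell$, and $u\le\ell$ yields $D^\circ$. In the other cases we may assume $D^\circ$. By Lemma~\ref{lem:short}, it gives
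\[\ell=\PP=u,\qquad\sigma(\PP)=\PP,\qquad\Phi(\PP,\PP)=\PP.\]
The last equation settles (R). For the remaining rules put $x=\PP[V/\zero]$ and $y=\PP[V/\one]$, so that $x\le\PP\le y$.

For (U), we have $\Phi(x,\PP)\le x$. On $V$ this is what the premises say, and outside $V$ it follows from $\Phi(x,\PP)\le\Phi(\PP,\PP)=\PP$. Hence $\PP=\sigma(\PP)\le x$, which gives $\neg P_i$.

For (N), the first premise says that $\ell^\diamond=\zero$ when $V^\diamond=\one$. As $\ell^\diamond$ is a fixpoint, $\varphi_j[x,y]$ is false for $P_j\in V$. Arguing outside $V$ as before, we get $\Phi(x,y)\le x$. The second premise says that $\ell^\diamond=\one$ when $V^\diamond=\zero$. Let $w$ be the restriction of $\sigma(x)$ to $V$. Since $\PP=\sigma(\PP)\le\sigma(x)$, we have $\PP[V/w]\le\sigma(x)$, and so $\Phi(\PP[V/w],x)\le\sigma(x)$. By (L3) for $D^\diamond$, it follows that $\one=\ell^\diamond\le w$. Hence $y\le\sigma(x)$. Therefore $\Phi(x,\sigma(x))\le\Phi(x,y)\le x$, so $\PP=\ell\le x$. Finally
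\[y\le\sigma(x)\le\sigma(\PP)=\PP\le x,\]
which is contradictory because $V$ is non-empty.

Each case uses boundedly many facts from Lemma~\ref{lem:short}. Lemma~\ref{lem:back} completes the proof. \qed
\end{proof}

\subsection{Sequents of bounded treewidth}

The \emph{graph} of $S$ has the subformulas of $S$ as vertices. A negation, conjunction or disjunction forms a clique with its immediate subformulas. The head of each rule is adjacent to its body, and each definition is adjacent to all its proper subformulas.

A \emph{tree decomposition} is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in a bag, and the bags containing any one vertex must form a non-empty subtree. Every clique then lies in a bag. The sequent has \emph{treewidth} at most $k$ if its graph has a decomposition with bags of size at most $k+1$.

The circuit $\Theta_S$ may have large treewidth even if $S$ does not. We therefore replace the stages by comparisons between stages inside each bag. Local orderings of this kind were used by Hecher \cite{Hecher} to reduce answer set programs to SAT. Here we also need short proofs that the comparisons satisfy the local constraints.

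\begin{theorem}\label{th:tw}
Let $k\ge1$. Every valid sequent $S=(\Gamma\to\Delta)$ of size $s$ and treewidth at most $k$ has a \cps-proof of size $2^{O(k^3)}s^{O(1)}$.
\end{theorem}
\begin{proof}
Fix a rooted decomposition with $O(s)$ nodes, each having at most two children and a bag of size at most $k+1$.

\smallskip\noindent\emph{Signals.}
To each definition $D$ in $S$ and each proper subformula $\psi$ of $D$ we attach four \emph{signals}. A signal $w$ has formulas $w^0,\dots,w^n$, given by
\[
\begin{array}{ll}
\sT_\psi^t=\psi[\ell^t,\sigma(\ell^t)],\qquad&\sF_\psi^t=\neg(\psi[\sigma(\ell^t),\ell^t]),\\[2pt]
\sU_\psi^t=\psi[\sigma^t(\ell),\ell],&\sN_\psi^t=\neg(\psi[\ell,\sigma^t(\ell)]).
\end{array}
\]
Signals of different definitions are kept distinct. By Lemma~\ref{lem:short} and the first paragraph of its proof, $w^t\supset w^{t+1}$ has a short proof.

If $\psi$ is not a defined atom of $D$, the following table assigns to each signal $w$ of $\psi$ an expression $f_w$, monotone in at most two signals.
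\[
\begin{array}{l|cccc}
\psi&\sT_\psi&\sF_\psi&\sU_\psi&\sN_\psi\\\hline
\text{open atom or constant}\ &\psi&\neg\psi&\psi&\neg\psi\\
\neg\chi&\sF_\chi&\sT_\chi&\sN_\chi&\sU_\chi\\
\chi\land\eta&\ \sT_\chi\land\sT_\eta\ &\ \sF_\chi\lor\sF_\eta\ &\ \sU_\chi\land\sU_\eta\ &\ \sN_\chi\lor\sN_\eta\\
\chi\lor\eta&\sT_\chi\lor\sT_\eta&\sF_\chi\land\sF_\eta&\sU_\chi\lor\sU_\eta&\sN_\chi\land\sN_\eta
\end{array}
\]
We write $f_w(v\mapsto\xi_v)$ for the result of replacing each signal $v$ in $f_w$ by a formula $\xi_v$. The following have short proofs, where $P\leftarrow\varphi$ is any rule of $D$:
\begin{equation}\label{eq:signals}
\begin{gathered}
w^t\equiv f_w(v\mapsto v^t),\qquad\neg\sT_P^0,\qquad\neg\sU_P^0,\\
\sT_P^{t+1}\equiv\sT_\varphi^t,\qquad\sU_P^{t+1}\equiv\sU_\varphi^t,\qquad\sF_P^t\equiv\sF_\varphi^t,\qquad\sN_P^n\equiv\sN_\varphi^n.
\end{gathered}
\end{equation}
The first row is propositional logic. The second comes from \eqref{eq:stages}, (L2) and (L3).

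\smallskip\noindent\emph{Constraints.}
A signal of $D$ and $\psi$ is \emph{present} at a node if both $D$ and $\psi$ lie in its bag. Take new atoms
\begin{itemize}
\item $[w]$ for each signal $w$;
\item $[v\preceq w]$ for signals $v,w$ of the same definition that are present at a common node;
\item $[D,\nu]$ for each node $\nu$ whose bag contains $D$;
\item $[A]$ for each outer subformula $A$ of $S$, except that $[A]$ is $A$ itself if $A$ is an atom or a constant.
\end{itemize}
Let $\mathcal K$ consist of the following formulas.
\begin{enumerate}[(C1)]
\item For each node and definition, the clauses saying that $\preceq$ is reflexive, total and transitive on the signals of that definition present at that node.
\item $[w]\supset f_w(v\mapsto[v]\land[v\preceq w])$, whenever $f_w$ is defined.
\item For each rule $P\leftarrow\varphi$ of each definition,
\[
\begin{array}{ll}
{[\sT_P]}\supset[\sT_\varphi]\land\neg[\sT_P\preceq\sT_\varphi],\qquad&[\sN_P]\supset[\sN_\varphi],\\
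{[\sU_P]}\supset[\sU_\varphi]\land\neg[\sU_P\preceq\sU_\varphi],&[\sN_P]\equiv\neg[\sT_P],\\
{[\sF_P]}\supset[\sF_\varphi]\land[\sF_\varphi\preceq\sF_P],&[\sF_P]\equiv\neg[\sU_P].
\end{array}
\]
\item The equivalence of $[D,\nu]$ with the conjunction of the following formulas: $([\sU_P]\supset P)\land(P\supset[\sT_P])$ for the defined atoms $P$ of $D$ in the bag of $\nu$, and $[D,\nu']$ for the children $\nu'$ whose bags contain $D$. Also $[D]\equiv[D,\nu]$ for the topmost node $\nu$ whose bag contains $D$.
\item $[\neg A]\equiv\neg[A]$, $[A\land B]\equiv[A]\land[B]$ and $[A\lor B]\equiv[A]\lor[B]$ for the outer subformulas of these forms. Also $[A]$ for $A\in\Gamma$, and $\neg[A]$ for $A\in\Delta$.
\end{enumerate}

\noindent\emph{$\mathcal K$ is unsatisfiable.}
Suppose that $I$ satisfies $\mathcal K$, and fix $D$. Traverse the nodes containing $D$ from the top, and give the signals of $D$ rational ranks that represent $\preceq$ at each node. This is possible by (C1), because the signals at a node that are already ranked are all present at its parent. Renumber the ranks, preserving their order, as integers $\rho(w)\in\{1,\dots,m\}$.

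For $0\le t\le m$, call $w$ \emph{active at $t$} if $[w]$ is true and $\rho(w)\le t$. Let $a_i^t$, $b_i^t$ and $c_i^t$ be true exactly if, respectively, $\sT_{P_i}$ is active, $\sF_{P_i}$ is not active, and $\sU_{P_i}$ is active at $t$. We claim that if $\sT_\psi$, $\sF_\psi$, $\sU_\psi$ or $\sN_\psi$ is active at $t$, then $I$ satisfies, respectively,
\[\psi[a^t,b^t],\qquad\neg(\psi[b^t,a^t]),\qquad\psi[c^t,a^m],\qquad\neg(\psi[a^m,c^t]).\]
For defined atoms this follows from the choice of the tuples and from $[\sN_P]\equiv\neg[\sT_P]$. For other $\psi$ it follows by induction from (C2) and the table. Indeed, if $w$ is active at $t$ and $[v]\land[v\preceq w]$ is true, then $v$ is active at $t$.

By the claim, the four implications in (C3) give
\[a^{t+1}\le\Phi(a^t,b^t),\quad\Phi(b^t,a^t)\le b^t,\quad c^{t+1}\le\Phi(c^t,a^m),\quad\Phi(a^m,c^m)\le a^m.\]
Also $a^0=c^0=\zero$ and $b^m=c^m$. Lemma~\ref{lem:cert} yields $a^m\le\ell\le a^m$ and $c^m\le u\le b^m$. So $[\sT_{P_i}]$ and $[\sU_{P_i}]$ have the values $\ell_i$ and $u_i$ determined by the open atoms in $I$. By (C4) and Lemma~\ref{lem:lu}, $[D]$ has the truth value of $D$. By (C5), $I$ falsifies $S$, a contradiction.

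\smallskip\noindent\emph{$\mathcal K$ has a small refutation.}
Associate with a node $\nu$ the following atoms: the atoms of $S$ in its bag; the atoms $[A]$ for outer subformulas $A$ in its bag; the atoms $[w]$ and $[v\preceq w]$ for signals present at $\nu$; and the atoms $[D,\nu']$ where $\nu'$ is $\nu$ or one of its children. These are $O(k^3)$ atoms. The nodes associated with any one atom form a subtree, and each constraint can be placed at a node that has all its atoms.

We use the standard refutation along a tree decomposition (compare \cite{RD}). Work upwards from the leaves. At $\nu$, consider each assignment to its atoms that cannot be extended to satisfy the constraints placed at or below $\nu$, and derive the clause that excludes it. Either the assignment violates a constraint at $\nu$, or for some child all assignments compatible with it have already been excluded. So its clause takes $2^{O(k^3)}$ steps. At the root all assignments are excluded. We obtain an \LK-derivation of the empty sequent from $\mathcal K$, of size $2^{O(k^3)}s^{O(1)}$.

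\smallskip\noindent\emph{Substitution.}
In this derivation replace $[w]$ by $w^n$, $[v\preceq w]$ by $\bigwedge_t(w^t\supset v^t)$, and $[A]$ by $A^\circ$. Replace $[D,\nu]$ by the conjunction of $(u_i\supset P_i)\land(P_i\supset\ell_i)$ over those $P_i$ that share a bag with $D$ at or below $\nu$. The equivalences in (C3)--(C5) become trivial, up to rearranging conjunctions.

Each other constraint in (C1)--(C3) involves at most three signals. For each of them, distinguish cases on the first $t$ for which $w^t$ holds, with the value $\infty$ if there is none. This gives at most $(n+2)^3$ cases. Since signals provably increase, each case fixes the values of all their formulas. The substitute for $[v\preceq w]$ then holds exactly if the first index of $v$ is at most that of $w$. In each case (C1) is immediate, and (C2) and the implications in (C3) follow from \eqref{eq:signals}. So these constraints have short proofs.

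The only remaining assumptions are $A^\circ$ for $A\in\Gamma$ and $\neg A^\circ$ for $A\in\Delta$. They become provable once $\Gamma^\circ$ and $\Delta^\circ$ are added to the two sides of every line. This derives $S^\circ$ in size $2^{O(k^3)}s^{O(1)}$, and Lemma~\ref{lem:back} applies. \qed
\end{proof}

\subsection{Lower bounds}

Let $C$ be a circuit with inputs $O_1,\dots,O_d$, gates $g_1,\dots,g_r$ and output $g_r$. Here $g_j=O_j$ for $j\le d$, and every later gate $g_j$ is $\neg g_i$ or $g_i\land g_h$ with $i,h<j$. In these three cases let $(\gamma_j,\eta_j)$ be, respectively,
\[(O_j,\neg O_j),\qquad(H_i,G_i),\qquad(G_i\land G_h,\ H_i\lor H_h).\]
With $E_0$ standing for $\bot$, let $D_C$ consist of the rules
\[G_j\leftarrow\gamma_j\lor E_r,\qquad H_j\leftarrow\eta_j\lor E_r,\qquad E_j\leftarrow E_{j-1}\lor(G_j\land H_j)\]
for $1\le j\le r$. This definition is positive, so we drop the second argument of $\Phi$. For an input $o$, let $e(o)$ be the tuple that gives $G_j$ the value of $g_j$, gives $H_j$ the opposite value, and makes every $E_j$ false.

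\begin{lemma}\label{lem:closed}
On input $o$, the tuples $x$ with $\Phi(x)\le x$ are exactly $e(o)$ and $\one$.
\end{lemma}
\begin{proof}
Both tuples have this property. If $\Phi(x)\le x$, then $e(o)\le x$ by induction on the gates. If moreover $x\ne e(o)$, then for some $j$ the tuple $x$ makes $E_j$ true or makes both $G_j$ and $H_j$ true. It then makes $E_r$ true, hence all $G_j$ and $H_j$, and hence all $E_j$. \qed
\end{proof}

So the sequent $S_C=(D_C,E_r\to{})$ is valid. Let $S_d$ be this sequent for the circuit with $r=d$. It has size $O(d)$. Its treewidth is at most $11$: take a path whose $j$-th bag contains $D_C$ and the heads and body subformulas of the three rules with index $j$.

\begin{theorem}\label{th:lower}
\begin{enumerate}[(a)]
\item $S_d$ has a cut-free, tree-like \cps-proof of size $O(d)$ without extension atoms. With cut and extension atoms, every $S_C$ has a proof of size $O(r)$.
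\item Every \lps-proof of $S_d$ applies (U) with at least $2^d$ different sets $V$.
\item Every \cps-proof of $S_d$ whose parameters are tuples of constants has at least $2^d$ inferences, even if it uses cut and extension atoms.
\item If $S_C$ has a \cps-proof of size $N$ without extension atoms, then the function of $C$ is computed by a PC-formula of size $N^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply the left rule with $\Gamma=\{E_d\}$, $\Delta=\emptyset$, $m=0$ and $(A,B)=(E_d,\bot)$. Let $\alpha$ have the entries $O_j,\neg O_j,\bot$ at $G_j,H_j,E_j$. Apart from two axioms, the premises are
\[O_j\lor\bot,E_d\to O_j,\qquad\neg O_j\lor\bot,E_d\to\neg O_j,\qquad\bot\lor(O_j\land\neg O_j),E_d\to\bot.\]
Each has a cut-free proof of constant size. For $S_C$, introduce an extension atom $Z_j$ for each gate and use the entries $Z_j,\neg Z_j,\bot$. Each premise then follows in constant size from at most one extension axiom.

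\smallskip
For the other parts, fix an input $o$. Call an interpretation \emph{special} if it gives the inputs the values $o$ and makes all defined atoms of $D_C$ true. In the \emph{modified reading}, $D_C$ is true in its models and also in the special interpretations. All other definitions keep their meaning. The value of a formula still depends only on the atoms that occur in it, and special interpretations now falsify $S_C$.

\smallskip
(b) Let $V_o$ be the set of defined atoms that are false in $e(o)$. The $2^d$ sets $V_o$ are distinct. It therefore suffices to show that every inference preserves validity in the modified reading, except possibly (U) for $D_C$ and $V_o$. This is clear for \LK.

Let $I$ falsify the conclusion of one of the other inferences in the modified reading. We shall change $I$ on the new atoms so that it falsifies some $\Pi_k\to\Sigma_k$ in the standard reading. This suffices: $\Pi_k$ consists of literals and definitions, $\Sigma_k$ contains no definition, and $\Gamma,\Delta$ contain no new atoms. So the $k$-th premise is then false in the modified reading.

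If $I$ falsifies $\Pi\to\Sigma$ in the standard reading, use $(*)$. Otherwise $D_C\in\Pi$ and $I$ is special. The rule is not (R), since all defined atoms are true in $I$. Two cases remain.
\begin{itemize}
\item The rule is (U) with $V\ne V_o$. The tuple $x$ that is false exactly on $V$ is neither $\one$ nor $e(o)$. By Lemma~\ref{lem:closed}, $\Phi(x)$ is true at some $P_j\in V$. Making $V^\tr$ false therefore falsifies the premise for $P_j$.
\item The rule is (N). As $D_C$ is positive, $V^\diamond$ does not occur in $D^\diamond$. Give $V^\tr$ the values that satisfy $D^\diamond$. If one of them is true, make $V^\diamond$ true, which falsifies the first premise. Otherwise make $V^\diamond$ false, which falsifies the second.
\end{itemize}

(c) Consider any \cps-proof of $S_C$. Let $I_o$ be the special interpretation that satisfies the extension list and makes all remaining atoms false. Take the first line that is false in $I_o$ under the modified reading. It is neither an axiom nor the conclusion of an \LK-rule.

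The proof of Lemma~\ref{lem:local} uses about $\Gamma\to\Delta$ only that it is false. So that proof also excludes the right rule, and the left rule for definitions other than $D_C$. The line thus comes from a left inference for $D_C$ such that, in $I_o$, we have $\Phi(\alpha)\le\alpha$ and $B$ is false. All defined atoms are true, so $B$ is an entry of $\alpha$. By Lemma~\ref{lem:closed}, $\alpha$ has the value $e(o)$ in $I_o$. If parameters are constants, different inputs therefore need different inferences.

\smallskip
(d) Form the disjunction, over all left inferences for $D_C$, of
\[(\Phi(\alpha)\le\alpha)\land\neg\alpha_{E_r}\land\alpha_{G_r}.\]
Replace the defined atoms of $D_C$ by $\top$ and all other non-input atoms by $\bot$. The result has size $N^{O(1)}$. As there are no extension atoms, its value on $o$ is the value of the disjunction in $I_o$. By Lemma~\ref{lem:closed}, a disjunct is true there exactly if its $\alpha$ has the value $e(o)$ and $C$ accepts $o$. By the argument for (c), some $\alpha$ has that value. So the formula computes the function of $C$. \qed
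\end{proof}

By (b), Theorem~\ref{th:tw} fails for \lps, already on sequents covered by its completeness theorem. By (c), the bound in Theorem~\ref{th:complete} is optimal for analytic proofs, up to the constant in the exponent. By (a) and (d), extension atoms cannot be removed at polynomial cost, unless all polynomial-size circuit families have polynomial-size formulas.

\section{Conclusions, related and further work}\label{sec:concl}

Two rules for definitions give a sound and cut-free complete calculus for all of PC(ID). This removes from the theorem of \cite{HWD} the totality hypothesis, the semantic side condition, the cuts and the new atoms. With cut and extension, the same rules match extended Frege on circuit translations. A superpolynomial lower bound for \cps would therefore give one for extended Frege.

The closest proof-complexity results concern answer set programming. J\"arvisalo and Oikarinen \cite{JO} relate Extended ASP Tableaux to extended resolution, where the translation into clauses is for tight programs, that is, programs without positive recursion. Theorem~\ref{th:ef} allows arbitrary recursion, under the well-founded semantics. Chew, de Colnet and Szeider \cite{CCS} obtain a conditionally optimal proof system for answer set programs by a translation into quantified Boolean formulas.

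Formulas as induction hypotheses, with different treatment of positive and negative occurrences, are used in \cite{VD26}. With constant parameters, our left rule plays the role of the loop formulas of Lin and Zhao \cite{LZ}. Lifschitz and Razborov \cite{LR} used the presumed gap between circuits and formulas to explain why translations of programs without new atoms must be large. Theorem~\ref{th:lower} gives related bounds for the size of proofs, and its part (d) follows the pattern of strategy extraction for quantified Boolean formulas \cite{BBCP}.

Our results are propositional. We have not determined the best dependence on $k$ in Theorem~\ref{th:tw}. We also leave open for which first-order fragments certificate rules of this kind are complete, and how their proof sizes compare with those of the cyclic calculus of \cite{V26}.

\end{document}
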